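# A Short Optimality Proof for Two Fast Clustering Algorithms on Well-Clusterable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition can be judged by its diameter, the longest distance inside a cluster, and by its split, the shortest distance between two clusters. Yang, Xiao, Wang, Ma, and Shen proved that if some admissible partition has ratio of split to diameter (RSD) greater than one, then a fast greedy algorithm optimizes the split, the diameter, and their ratio at once. The algorithm is a nearest neighbor rule when a few instances are labeled, and farthest-point clustering when none are. We prove both versions by one exchange argument. Any partition other than the output disagrees with it on two pairs of instances whose distances are ordered by the greedy rule, and these two distances settle all three criteria. The argument also gives uniqueness, allows arbitrary ties, and does not use the triangle inequality.

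## 1. Introduction

A good clustering keeps the members of each cluster close together and keeps different clusters far apart. The diameter measures the first aim and the split measures the second. Their ratio, the RSD, is also known as Dunn's index [1]. Data are called *well-clusterable* when the best attainable RSD exceeds one.

These criteria have been studied both separately and together. Single linkage maximizes the split [2]. Gonzalez [3] showed that minimizing the diameter is NP-hard and that farthest-point clustering (*FPC*) is a 2-approximation for metric data. Wang and Chen [4] solved the RSD problem for two clusters and proved it NP-hard for three or more.

Well-clusterable data are easier. A partition with RSD greater than one is unique and can be found efficiently [5], even incrementally [6]. Hathaway, Bezdek, and Huband [7] showed that farthest-point sampling meets each of its clusters. Yang et al. [8] proved that, on such data, *FPC* and their semisupervised nearest neighbor algorithm (*NNC*) are optimal for all three criteria. This result, Theorems 7 and 9 of [8], is the one reproved here.

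The proof in [8] has two stages. The first fixes a partition with the best RSD and shows that the algorithm rebuilds it. For *FPC*, one shows by contradiction that each cluster receives exactly one center and then checks the assignment of the other instances. For *NNC*, one contracts the labeled sets into super-instances and checks the assignment again. The second stage treats the split and the diameter by two further arguments. These tacitly use the fact that neither of two distinct partitions into $k$ clusters refines the other.

We replace both stages by a single comparison between the output and an arbitrary competitor. With labels, one instance on which they disagree supplies the whole proof. Without labels, one more line of inequalities is needed. The optimal partition is never rebuilt, nothing is contracted, and the fact about refinements is not needed.

Two ingredients are borrowed. Comparing a pair grouped by one partition with a pair grouped by another is the standard way to see the uniqueness stated in [5, 6]. The inequality (4) below is the basic property of farthest-point selection [3], and [8] also applies it to a cluster with no center. The contribution here is to let the algorithm choose the two pairs, so that the comparison which proves optimality also proves that the output is the well-separated partition.

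Section 2 fixes the notation, Section 3 gives the proofs, and Section 4 concludes. No outside result is used in the proofs.

## 2. Notations and Preliminary

The following notation is used throughout.

- $X$: a set of $n$ instances, to be divided into $k$ clusters, where $2\le k\le n$.
- $d(x,y)$: a symmetric nonnegative dissimilarity with $d(x,x)=0$, such as the Euclidean distance.
- $\wp$: the family of partitions of $X$ into $k$ nonempty clusters.
- $S_1,\dots,S_k$: disjoint nonempty sets of labeled instances, given in the semisupervised case only.
- $d\mathrm{Max}(x,S)$ and $d\mathrm{Min}(x,S)$: the largest and the smallest value of $d(x,y)$ over $y\in S$.

*Definition 1.* The family $\wp_{\rm ssc}$ consists of the partitions in $\wp$ whose clusters can be numbered $C_1,\dots,C_k$ so that $S_i\subseteq C_i$ for every $i$. A partition is *admissible* if it belongs to $\wp_{\rm ssc}$ in the semisupervised case, or to $\wp$ in the unsupervised case.

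*Definition 2.* A partition $P$ *joins* two instances if they share a cluster and *separates* them otherwise. Its diameter, split, and RSD are
$$
d(P)=\max_{P\text{ joins }x,y}d(x,y),\qquad
s(P)=\min_{P\text{ separates }x,y}d(x,y),\qquad
\mathrm{RSD}(P)=\frac{s(P)}{d(P)}. \tag{1}
$$
We set $0/0=0$ and $s/0=\infty$ for $s>0$, so that $\mathrm{RSD}(P)>1$ exactly when $s(P)>d(P)$.

*Definition 3.* The *max-min split*, *min-max diameter*, and *max-RSD* problems ask for an admissible partition with the largest split, the smallest diameter, and the largest RSD, respectively. The optimal value of the last problem is $\mathrm{RSD}_{\rm opt}(X)$.

As in [8], the partitions considered in the semisupervised case, including those defining $\mathrm{RSD}_{\rm opt}(X)$, must therefore respect the labels.

## 3. Well-Clusterable Data: Two Distances Decide Optimality

We treat labeled data first, because *FPC* ends with a run of *NNC*. Both algorithms may break ties arbitrarily.

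### 3.1. Semi-Supervised Learning

> **Algorithm 1: *NNC* [8].**
> **Input:** $X$ and the labeled sets $S_1,\dots,S_k$.
> 1. Start with $C_i=S_i$ for each $i$.
> 2. Add each unlabeled instance $x$ to a cluster $C_i$ for which $d\mathrm{Max}(x,S_i)$ is smallest.
>
> **Output:** $P=\{C_1,\dots,C_k\}\in\wp_{\rm ssc}$.

**Theorem 4.** *In the semisupervised case, suppose that $\mathrm{RSD}_{\rm opt}(X)>1$. Then the output $P$ of NNC is the unique optimal solution of each of the three problems in Definition 3.*

*Proof.* (a) Let $Q\ne P$ be admissible. Some unlabeled instance $x$ lies with $S_i$ in $P$ and with $S_j$ in $Q$, where $i\neq j$. Put $a=d\mathrm{Max}(x,S_i)$ and $b=d\mathrm{Max}(x,S_j)$. Then $a$ is the distance of a pair that $P$ joins and $Q$ separates, and $b$ is the distance of a pair that $Q$ joins and $P$ separates. By (1) and the rule of *NNC*,
$$
s(Q)\le a\le d(P),\qquad s(P)\le b\le d(Q),\qquad a\le b. \tag{2}
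$$

(b) By (2), every admissible $Q\ne P$ has $s(Q)\le a\le b\le d(Q)$, that is, $\mathrm{RSD}(Q)\le1$. The hypothesis therefore forces $\mathrm{RSD}(P)>1$. Using (2) again,
$$
s(Q)\le d(P)<s(P)\le d(Q). \tag{3}
$$
So $P$ has a larger RSD, a larger split, and a smaller diameter than every other admissible partition. □

*NNC* evaluates $O(n\sum_i|S_i|)$ distances, which is linear in $n$ when the number of labeled instances is bounded.

### 3.2. Unsupervised Learning

> **Algorithm 2: *FPC* [3].**
> **Input:** $X$ and $k$.
> 1. Choose any instance as the first center $r_1$.
> 2. For $j=2,\dots,k$, let $R_{j-1}=\{r_1,\dots,r_{j-1}\}$ and choose a center $r_j\in X\setminus R_{j-1}$ for which $d\mathrm{Min}(r_j,R_{j-1})$ is largest.
> 3. Assign every other instance to a nearest center; that is, run *NNC* with $S_i=\{r_i\}$.
>
> **Output:** the resulting partition $P\in\wp$.

**Theorem 5.** *In the unsupervised case, suppose that $\mathrm{RSD}_{\rm opt}(X)>1$. Then the output $P$ of FPC is the unique optimal solution of each of the three problems in Definition 3.*

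*Proof.* By the argument of part (b) above, it suffices to find $a,b$ satisfying (2) for each $Q\in\wp$ other than $P$. If $Q$ puts the centers in distinct clusters, then part (a), which did not use the hypothesis, provides them with $S_i=\{r_i\}$.

Otherwise $Q$ joins two centers $r_i,r_j$ with $i<j$, so one of its $k$ clusters has no center. Take $x$ in that cluster. Let $a$ be the distance from $x$ to its center in $P$, which is a nearest center, and let $b=d(r_i,r_j)$. The first pair is joined only by $P$ and the second only by $Q$. Since $x$ was available when $r_j$ was chosen,
$$
a\le d\mathrm{Min}(x,R_{j-1})\le d\mathrm{Min}(r_j,R_{j-1})\le b. \tag{4}
$$
Thus (2) holds. □

If each instance stores its nearest center so far, each new center costs $O(n)$ distance evaluations, and *FPC* uses $O(nk)$ in total.

It remains to ask what happens when $\mathrm{RSD}_{\rm opt}(X)\le 1$. The inequalities (2) hold for all data, but the threshold one cannot be lowered in either theorem. Let $k=2$ and $X=\{0,\,1-\varepsilon,\,1+\varepsilon,\,2\}\subset\mathbb R$, with $0<\varepsilon<1/3$. Both *NNC* with $S_1=\{0\}$, $S_2=\{2\}$ and *FPC* started at $0$ return
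$$
P=\{\{0,1-\varepsilon\},\{1+\varepsilon,2\}\},
$$
which has split $2\varepsilon$ and RSD $2\varepsilon/(1-\varepsilon)$. The admissible partition that isolates $0$ has split $1-\varepsilon$ and RSD $(1-\varepsilon)/(1+\varepsilon)$. As $\varepsilon\to0$, the first two values tend to zero and the last two tend to one.

## 4. Conclusion

Both optimality theorems of [8] follow from one exchange property. Every admissible competitor of the output separates a pair that the output joins, and joins a pair, at least as far apart, that the output separates. Hence only the output can have RSD greater than one. When it does, the same two pairs show that it is also strictly best for the split and for the diameter.
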